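# On the High-SNR Sum Capacity of Even and Odd Cyclic Gaussian Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehanna, Marcos and Jindal found that the two users of a symmetric Gaussian interference channel can gain by taking different roles, only one of them sending a private message. We ask what becomes of this gain on a ring of $K$ users, where the roles cannot alternate if $K$ is odd. We prove a converse for arbitrary codes and cross power gains $2/3\le a<1$. In this range, the high-SNR offset of the sum capacity, per pair of users, is $\log\frac{1+a}{\sqrt a}$ on every even ring. On an odd ring it is strictly smaller, unless the product of the cross gains is purely imaginary. For real gains and odd $K\ge110/\ln(1/a)$ it is exactly $\log\big(\frac{1+a}{\sqrt a}\cos\frac{\pi}{2K}\big)$. A similar formula holds for every odd $K\ge3$ when the product of the cross gains is nearly imaginary. In these odd cases improper Gaussian signaling attains the offset, while single-letter Han–Kobayashi coding with circularly symmetric Gaussian inputs does not, whatever the time sharing and power control.

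## I. Introduction

In the Han–Kobayashi (HK) scheme [1], each transmitter splits its power between a private message and a common message that the interfered receiver also decodes. For two users this comes within one bit of capacity [2]. Mehanna, Marcos and Jindal [3] studied the best split on the symmetric channel with cross power gain $a$. They obtained two high-SNR sum-rate offsets,
$$\Delta R_{sym}=\log\frac{(1+a)^3}{4a},\qquad \Delta R_{asym}=\log\frac{1+a}{\sqrt a}.$$
The first comes from equal splits. In the second only one user has a private signal, and it is the larger for $0.087<a<1$. Nam [4] showed that $\Delta R_{asym}$ is attained with time sharing, and that for the real two-user channel it is the capacity offset at $a=1/4$ and $a=1/2$.

With two users the asymmetry is easy to arrange. Now place $K$ users on a ring, each interfering with one neighbor. An equal split works on a ring of any length, but the asymmetric split needs a two-coloring of the users. Does the capacity itself then depend on the parity of $K$? The known results do not say. Zhou and Yu [5] found the capacity region of the weak-interference ring to within two bits, and showed that its symmetric generalized degrees of freedom do not depend on $K$. Their outer bound gives the offset $\log\frac{1+a}{a}$ for every $K$.

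We show that for $2/3\le a<1$ parity does matter. Even rings have offset $\Delta R_{asym}$ for all phases of the cross gains. An odd ring reaches this value only if the product of its cross gains is purely imaginary. We find the exact loss for all long odd rings, and for every odd ring whose phase is near this exceptional value. In these cases the optimal scheme puts each private signal on a line in the complex plane, and spreads the mismatch evenly around the ring. For the other odd rings with real gains we find the loss to within a constant factor.

Improper signaling is known to help interference alignment [6], and the effect of phases on fully connected networks is studied in [7]. Here each receiver has a single interferer, so there is nothing to align. For two users, Nair and Ng [8] showed that Gaussian inputs correlated across letters do not enlarge the Gaussian HK region. Our results show that this fails on long odd rings.

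Gaussian inputs cannot be presumed optimal (see [9]), so the converse treats arbitrary codebooks. Its main ingredient is a sharpened form of the submodularity of entropy for sums [10], with a remainder expressed through MMSE matrices.

## II. Network Model

The channel has $K\ge2$ users, indexed modulo $K$:
$$y_i=x_i+\sqrt a\,e^{j\phi_i}x_{i+1}+z_i,\qquad z_i\sim\mathcal{CN}(0,1).$$
Here $0<a<1$, and each input has average power at most $P$. Rotating $x_i$ and $y_i$ by a common angle changes the $\phi_i$ but not their sum $\Phi$, so we take $\phi_i=\Phi/K$. Logarithms are natural. We put
$$L=\log\frac1a,\qquad \delta=\frac1K\arcsin|\cos\Phi| .$$
Thus $K\delta$ is the distance from $\Phi$ to $\frac\pi2+\pi\mathbb Z$. Real gains give $\delta=\frac\pi{2K}$.

We identify a block of $n/2$ channel uses with $\mathbb R^n$ and scale by $\sqrt2$. Let $J$ be the matrix of multiplication by $j$, and let $O=e^{\Phi J/K}$. Then
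$$Y_i=X_i+\sqrt a\,OX_{i+1}+Z_i,\qquad Z_i\sim\mathcal N(0,I),\quad \mathbb E|X_i|^2\le nP. \tag{1}$$

The *offset* of a sum rate $R(P)$ is the limit of $\frac2KR(P)-\log P$ as $P\to\infty$. For $K=2$ this is the quantity studied in [3]. We write $C(P)$ for the sum capacity and $\Delta C$ for its offset, when the limit exists.

## III. HK Rates and Sum Capacity

### A. No Time Sharing

We first compute the rate obtained when the private signals are confined to subspaces.

**Proposition 1.** *Let $\Pi_1,\dots,\Pi_K$ be orthogonal projections of rank $d$ on $\mathbb R^n$, and let $p>0$. Suppose that $\Theta=\det(I+p\Pi_i+ap\,O\Pi_{i+1}O^T)$ does not depend on $i$. Then the following offset is achievable:*
$$\log(1+a)+\frac1n\log\frac{\Theta}{(1+ap)^{2d}} .$$

*Proof.* Use Gaussian private signals of covariance $p\Pi_i$ and Gaussian common signals of covariance $(P-p)I$. Receiver $i$ first decodes its two common messages, treating the rest as noise. Their sum-rate constraint per block is $\frac n2\log((1+a)P)-\frac12\log\Theta+o(1)$, and their individual constraints are $\frac n2\log P+O(1)$. For large $P$, every common message can therefore carry half of the sum constraint. The private message is decoded next, at rate $\frac12\log\Theta-\frac d2\log(1+ap)$. Add the two rates and multiply by $4/n$. ∎

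Let $K$ be odd, and choose $\varepsilon=\pm1$ with $\Phi\equiv\frac\pi2+\varepsilon K\delta\pmod\pi$. Take $n=2$, and let $\Pi_i$ project on the line at angle
$$\theta_i=i\Big(\frac\pi2+\varepsilon\delta-\frac\Phi K\Big).$$
This is consistent around the ring because $\theta_K\in\pi\mathbb Z$. At every receiver the two private lines meet at angle $\frac\pi2+\varepsilon\delta$, so $\Theta=1+(1+a)p+ap^2\cos^2\delta$. Letting $p$ grow slowly with $P$ gives the offset
$$\Delta R_{line}=\Delta R_{asym}+\log\cos\delta. \tag{2}$$

### B. Allowing Time Sharing

By *proper HK* we mean the single-letter HK region of the ring [5, Theorem 1] with the following inputs. Given a time-sharing variable $V$, each input is the sum of independent circularly symmetric Gaussian common and private signals. Their powers may depend on $V$ in any way that meets the average constraint.

**Proposition 2.** *The offset*
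$$\Delta R_{TS}=\log(1+a)+\frac{\lfloor K/2\rfloor}{K}L \tag{3}$$
*is achievable by proper HK. For $1/2\le a<1$ it is the largest offset of proper HK.*

Thus $\Delta R_{TS}=\Delta R_{asym}$ for even $K$, and $\Delta R_{TS}=\Delta R_{asym}-\frac L{2K}$ for odd $K$.

*Proof.* Use $K$ slots. In slot $t$, give private signals to users $t+2,t+4,\dots,t+2\lfloor K/2\rfloor$, no two of which are adjacent. Proposition 1 applies with $n=2K$, $d=2\lfloor K/2\rfloor$ and $\Theta=(1+p)^d(1+ap)^d$. Letting $p\to\infty$ gives (3).

For the upper bound, let $W_i$ be the common signal, $R_{iw}$ its rate, and $p_i$ the private power. The HK constraints [5, (71) and (74)] include
$$R_i-R_{iw}\le I(X_i;Y_i|W_i,W_{i+1},V),\qquad R_i+R_{i+1,w}\le I(X_i,W_{i+1};Y_i|V).$$
Adding all of these and using Jensen's inequality gives
$$\frac2K\sum_iR_i\le\log(1+P+aP)+\frac1K\sup_{p_1,\dots,p_K}\sum_i\log e_i .$$
Here, with $m_i=ap_i/(1+ap_i)$,
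$$e_i=\frac{1+p_i+ap_{i+1}}{(1+ap_i)(1+ap_{i+1})}=1+\frac{m_i(1-a-m_{i+1})}{a}.$$

We have $e_{i-1}\le\max\{1,(1-m_i)/a\}$. Since $a\ge1/2$, we also have $e_i\le\min\{1/a,1+m_i\}$. Hence $e_{i-1}e_i\le1/a$. Pairing consecutive factors gives $\sum\log e_i\le\lfloor K/2\rfloor L$ if $K$ is even, or if some $e_i\le1$.

Otherwise $K$ is odd and every $m_i<1-a$. The multilinear function $\sum(e_i-1)$ is maximized over $[0,1-a]^K$ at a vertex, where at most $\lfloor K/2\rfloor$ of its terms are nonzero. So $\sum\log e_i\le\lfloor K/2\rfloor(1-a)^2/a\le\lfloor K/2\rfloor L$. ∎

### C. High SNR Sum Capacity

Our main result places no restriction on the codes.

**Theorem 1.** *Let $2/3\le a<1$.*

1. *If $K$ is even, then $\Delta C=\Delta R_{asym}$ for every $\Phi$.*
2. *If $K$ is odd and $\delta\le L/70$, then*
$$\Delta C=\log\Big(\frac{1+a}{\sqrt a}\cos\delta\Big). \tag{4}$$
3. *If $K$ is odd and $\delta>L/70$, then as $P\to\infty$,*
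$$\Delta R_{asym}-\frac{L}{2K}-o(1)\le\frac2KC(P)-\log P\le\Delta R_{asym}-\frac{L\delta}{1400}+o(1).$$

*Proof.* See Appendix A. ∎

For $2/3\le a<1$ and odd $K$, the theorem has the following consequences.

- The offset equals $\Delta R_{asym}$ if and only if $\cos\Phi=0$.
- Formula (4) holds for every $\Phi$ once $K\ge110/L$. For any odd $K\ge3$, it holds when $\Phi$ is within $KL/70$ of $\frac\pi2+\pi\mathbb Z$.
- Proper HK is strictly suboptimal throughout case 2, since there $-2K\log\cos\delta\le2K\delta^2\le\pi\delta<L$.
- For real gains, a condition of the form $K\ge\mathrm{const}/L$ is necessary for (4). If $K\le\pi^2/(4L)$, then $-2K\log\cos\delta>K\delta^2\ge L$, so (3) exceeds (2).

## IV. Numerical Results

The table evaluates (2) and (3), in nats, at $a=2/3$. For comparison, $\Delta R_{sym}=0.55165$.

| $K$ | $\Phi$ | $\Delta R_{TS}$ | $\Delta R_{line}$ | $\Delta C$ |
|---|---|---|---|---|
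| even | any | 0.71356 | – | 0.71356 |
| 3 | $\pi/2$ | 0.64598 | 0.71356 | 0.71356 |
| 3 | 0 | 0.64598 | 0.56972 | not determined |
| 7 | 0 | 0.68460 | 0.68817 | not determined |
| 273 | 0 | 0.71282 | 0.71354 | 0.71354 |

For real gains, $\Delta R_{line}>\Delta R_{TS}$ exactly when $a<\cos^{2K}\frac\pi{2K}$. This threshold is about $0.605$, $0.701$ and $0.759$ for $K=5,7,9$. By Proposition 2, proper HK is therefore already suboptimal for five users when $1/2\le a\le0.6$.

## V. Conclusions

For $2/3\le a<1$ we have shown that: (a) the asymmetric offset of [3] is the capacity offset of every even ring; (b) no code attains it on an odd ring unless $\cos\Phi=0$; (c) on odd rings with $\delta\le L/70$ the loss is exactly $-\log\cos\delta$, and proper HK loses more. We have not determined the exact offset of odd rings with $\delta>L/70$, which include the three-user ring with real gains. Our converse does not cover $a<2/3$. The constants $2/3$ and $70$ are not optimized.

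## Appendix A: Proof of Theorem 1

Below, $Z$ and $Z'$ are standard Gaussian vectors independent of everything else. Input vectors have finite support in $\mathbb R^n$, not contained in an affine hyperplane. For such a vector $A$ and a matrix $Q\succeq0$, define
$$G_A(Q)=2I(A;Q^{1/2}A+Z),\qquad M_A(Q)=\mathbb E\,\mathrm{Cov}(A\mid Q^{1/2}A+Z).$$
We abbreviate $G_A=G_A(I)$ and $M_A=M_A(I)$, and note that $0\prec M_A\prec I$. Scalar functions act on symmetric matrices through their eigenvalues.

Let $\beta=1-e^{-L/44}$. Since $L\le\log\frac32$, we have $\beta\ge0.995L/44\ge\pi L/140$. Let $c(d)$ be the point of $[-\beta,\beta]$ nearest to $d$, and set
$$h(d)=\int_0^dc(t)\,dt=\max_{|\gamma|\le\beta}\Big(\gamma d-\frac{\gamma^2}2\Big),\qquad \chi(d)=\int_0^d\frac{c(t)}{1-c(t)^2}\,dt .$$
Both functions are even, and $\chi\ge h\ge0$.

The first lemma charges a receiver when the MMSE matrices of its two inputs do not sum to $I$, or are not projections. The second shows that an odd ring with $\delta>0$ cannot avoid both charges.

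**Lemma 1.** *Let $2/3\le a<1$. There are functions $\kappa_\pm$ on $[0,1]$, depending only on $a$, with*
$$\kappa_+(m)-\kappa_-(m)\le-\frac L{660}\,m(1-m), \tag{5}$$
*such that for all $n$ and all independent $A,B$,*
$$2I(A,B;a^{-1/2}A+B+Z)\le G_A+G_B+\frac{nL}2-\operatorname{tr}\chi(M_A+M_B-I)+\operatorname{tr}\kappa_+(M_A)-\operatorname{tr}\kappa_-(M_B). \tag{6}$$

**Lemma 2.** *Let $K$ be odd, $0<\mu\le\sin^2\delta$ and $K\mu\le\beta\sin K\delta$. For symmetric matrices $S_1,\dots,S_K$, put $D_i=\frac12(S_i+OS_{i+1}O^T)$. Then*
$$\sum_i\operatorname{tr}h(D_i)\ge\frac\mu2\sum_i\operatorname{tr}S_i^2 .$$

The lemmas are proved in Appendices B and C. The lower bounds in Theorem 1 are (2) and (3), so only the converse remains.

Take a code for (1), and put $A_i=\sqrt aX_i$ and $E_i=2I(A_i,A_{i+1};Y_i)$. Fano's inequality and the chain rule give
$$nR_i\le2I(A_i;Y_i)+o(n)=E_i-G_{A_{i+1}}+o(n).$$
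The power constraint gives $E_i\le n\log(1+P+aP)$. Applying this bound to one half of each $E_i$, we obtain
$$\frac2K\sum_iR_i\le\log(1+P+aP)+\frac F{nK}+o(1),\qquad F=\sum_i(E_i-2G_{A_i}). \tag{7}$$

We now bound $F$ without any power constraint. On fixed finite supports, $F$ is continuous in the probabilities. After adding points of vanishing mass, we may therefore assume that no support lies in a hyperplane.

Let $M_i=M_{A_i}$, $S_i=2M_i-I$ and $\eta=\sum_i\operatorname{tr}M_i(I-M_i)\ge0$. Then $\sum\operatorname{tr}S_i^2=nK-4\eta$. Apply Lemma 1 with $A=A_i$ and $B=OA_{i+1}$, for which $M_A+M_B-I=D_i$. Summing around the ring and using (5) gives
$$F\le\frac{nKL}2-\sum_i\operatorname{tr}\chi(D_i)-\frac L{660}\eta. \tag{8}$$
In particular $F\le nKL/2$. With (7), this proves case 1, and case 2 when $\delta=0$.

Next let $K$ be odd and $0<\delta\le L/70$. Put $s=\sin\delta\le\beta$. Lemma 2 applies with $\mu=s^2$, because
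$$\frac{Ks^2}{\sin K\delta}\le\delta\,\frac{K\delta}{\sin K\delta}\le\frac{\pi\delta}2\le\beta .$$
For $d>0$, the derivative of the even function $\chi-h/\cos^2\delta$ has the sign of $c(d)-s$. This function is therefore smallest at $d=\pm s$, that is,
$$\chi(d)\ge-\log\cos\delta+\frac{h(d)-s^2/2}{\cos^2\delta}.$$
With Lemma 2, this yields
$$\sum_i\operatorname{tr}\chi(D_i)\ge-nK\log\cos\delta-2\eta\tan^2\delta .$$
Since $2\tan^2\delta\le L/660$, inequality (8) gives $F\le nK(L/2+\log\cos\delta)$. This proves case 2.

Finally let $K$ be odd and $\delta>L/70$. Take $\mu=L\delta/700$. Then $\mu\le\delta^2/10\le\sin^2\delta$ and $K\mu\le LK\delta/70\le\beta\sin K\delta$. Lemma 2 and $\chi\ge h$ give $\sum\operatorname{tr}\chi(D_i)\ge nK\mu/2-2\mu\eta$. Since $\delta\le\pi/6$, we have $2\mu\le L/660$. Hence $F\le nK(L-\mu)/2$, which proves case 3. ∎

## Appendix B: Proof of Lemma 1

### 1) Comparison with a Gaussian input

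We use the I-MMSE relation [11], applied conditionally on the observation at SNR matrix $Q$:
$$\frac d{du}G_A(Q+uQ')=\operatorname{tr}\big(Q'M_A(Q+uQ')\big),\qquad Q,Q'\succeq0. \tag{9}$$
Put $\bar M_A(Q)=Q^{1/2}M_A(Q)Q^{1/2}$. Then $\frac d{du}G_A(e^uQ)=\operatorname{tr}\bar M_A(e^uQ)$.

The matrix $N_A(Q)=M_A(Q)^{-1}-Q$ is positive definite and nondecreasing in $Q$. This is known (cf. [12]), and we recall the argument. For $Q\succeq Q_0$, an observation at $Q$ is equivalent to two observations at $Q_0$ and $Q-Q_0$ with independent noises. Correcting the first estimate linearly by the second observation gives
$$M_A(Q)\preceq(M_A(Q_0)^{-1}+Q-Q_0)^{-1}.$$
Also $N_A(0)=\mathrm{Cov}(A)^{-1}\succ0$. In particular, $M_A(Q)\preceq Q^{-1}$ for $Q\succ0$.

Write $N=N_A(I)$, and define the Gaussian counterparts
$$g_A(Q)=\log\frac{\det(N+Q)}{\det(N+I)}=\log\det\big(I+M_A(Q-I)\big),\qquad \hat M_A(Q)=Q^{1/2}(N+Q)^{-1}Q^{1/2}.$$
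They satisfy $\frac d{du}g_A(e^uQ)=\operatorname{tr}\hat M_A(e^uQ)$. Monotonicity of $N_A$ gives
$$\bar M_A(Q)\preceq\hat M_A(Q)\ \text{ if }Q\succeq I,\qquad \bar M_A(Q)\succeq\hat M_A(Q)\ \text{ if }0\prec Q\preceq I. \tag{10}$$
In both cases, integrating (9) along the segment between $I$ and $Q$ gives
$$G_A(Q)\le G_A+g_A(Q). \tag{11}$$

The eigenvalues of $\hat M_A(Q)$ are $\lambda/(1+\lambda)$, where $\lambda$ runs over the eigenvalues of $N^{-1/2}QN^{-1/2}$. They are therefore nondecreasing in $Q$. Moreover $\hat M_A(e^uI)=\sigma_u(M_A)$, where
$$\sigma_u(m)=\frac{me^u}{1-m+me^u}.$$
So for $e^uI\preceq Q\preceq e^vI$ and any nondecreasing function $w$ on $[0,1]$,
$$\operatorname{tr}w(\sigma_u(M_A))\le\operatorname{tr}w(\hat M_A(Q))\le\operatorname{tr}w(\sigma_v(M_A)). \tag{12}$$

### 2) Submodularity with a remainder

Let $q(m)=(3m-m^2-1)/4$. We claim that for independent $X,B$, for $0\prec Q\preceq I$ and for $0\le\tau\le\log\frac43$,
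$$2I(X,B;X+B+Z)\le G_X(Q)+G_B(Q)-\log\det Q-\int_0^\tau\operatorname{tr}\big[q(\bar M_X(e^vQ))+q(\bar M_B(e^vQ))\big]dv. \tag{13}$$
For $Q=I$ and $\tau=0$ this is the submodularity inequality of [10].

By (9) and the bound $M(Q)\preceq Q^{-1}$, we have $G_{X+B}(I)\le G_{X+B}(Q)-\log\det Q$. Replacing $X,B$ by $Q^{1/2}X,Q^{1/2}B$ then reduces (13) to the case $Q=I$.

For $0\le u\le1/3$, put $t=1+u$ and
$$W_u=\big(X+B+Z,\ \sqrt u\,(X-B)+Z'\big).$$
Given $B$, a sufficient statistic for $X$ is $\sqrt tX+Z_1$. Given $X$, a sufficient statistic for $B$ is $\sqrt tB+Z_2$. Here $Z_{1,2}=(Z\pm\sqrt uZ')/\sqrt t$ are standard Gaussian vectors with correlation $r_u=\frac{1-u}{1+u}\ge\frac12$. By independence of $X$ and $B$,
$$\mathcal D(u):=G_X(tI)+G_B(tI)-2I(X,B;W_u)=2I(X;B|W_u)\ge0 .$$

Consider the three estimation errors
$$\xi=X-\mathbb E[X|B,W_u],\qquad \zeta=B-\mathbb E[B|X,W_u],\qquad \omega=X-B-\mathbb E[X-B|W_u].$$
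Orthogonality gives $\mathbb E\langle\omega,\xi\rangle=\mathbb E|\xi|^2$ and $\mathbb E\langle\omega,\zeta\rangle=-\mathbb E|\zeta|^2$. Using (9) and expanding $\mathbb E|\omega-\xi+\zeta|^2\ge0$, we get
$$-\mathcal D'(u)=\mathbb E|\omega|^2-\mathbb E|\xi|^2-\mathbb E|\zeta|^2\ge2\,\mathbb E\langle\xi,\zeta\rangle. \tag{14}$$

Define $F_X(z)=-\sqrt t\,\mathbb E[\xi|Z_1=z]$ and $F_B(z)=-\sqrt t\,\mathbb E[\zeta|Z_2=z]$. Because the supports are finite, these maps are smooth and bounded, with bounded derivatives. Let $H(r)=\mathbb E\langle F_X(U_1),F_B(U_2)\rangle$, where $U_1,U_2$ are jointly Gaussian standard vectors with cross-covariance $rI$. The errors $\xi$ and $\zeta$ are independent given the noises, so $t\,\mathbb E\langle\xi,\zeta\rangle=H(r_u)$.

Let $\Sigma(y)=\mathrm{Cov}(X\mid\sqrt tX+Z_1=y)$. Differentiating the posterior mean gives
$$\nabla F_X(z)=t\,\mathbb E\,\Sigma(\sqrt tX+z)\succeq0,$$
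and likewise $\nabla F_B\succeq0$. Gaussian integration by parts now gives
$$H'(r)=\mathbb E\operatorname{tr}\big(\nabla F_X(U_1)\nabla F_B(U_2)\big)\ge0 .$$
This is the monotonicity behind Hu's correlation inequality for convex functions [13]. It shows that $H(r_u)\ge H(1/2)$.

Abbreviate $\bar M_X=\bar M_X(tI)$ and $\eta_X=\operatorname{tr}(\bar M_X-\bar M_X^2)$, and similarly for $B$. Under the standard Gaussian measure, $F_X$ has mean zero, mean Jacobian $\bar M_X$, and squared norm at most $t\,\mathbb E|\xi|^2=\operatorname{tr}\bar M_X$. Its Hermite expansion is thus $\bar M_Xz$ plus terms of degree at least two, whose total squared norm is at most $\eta_X$. The terms of degree $l$ enter $H(r)$ with the factor $r^l$. By the Cauchy–Schwarz inequality,
$$H(\tfrac12)\ge\tfrac12\operatorname{tr}\bar M_X\bar M_B-\tfrac18(\eta_X+\eta_B).$$
Expanding $\operatorname{tr}(\bar M_X+\bar M_B-I)^2\ge0$ gives
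$$2\operatorname{tr}\bar M_X\bar M_B\ge\eta_X+\eta_B+\operatorname{tr}(\bar M_X+\bar M_B)-n .$$
Together these give $2H(\frac12)\ge\operatorname{tr}[q(\bar M_X)+q(\bar M_B)]$. By (14),
$$-\mathcal D'(u)\ge\frac1t\operatorname{tr}\big[q(\bar M_X(tI))+q(\bar M_B(tI))\big].$$
Integrate over $0\le u\le e^\tau-1$, substitute $t=e^v$, and use $\mathcal D(e^\tau-1)\ge0$. This proves (13).

### 3) Averaging two instances of (13)

Put $x=L/22$. Then $x<0.0185$ and $14x<\log\frac43$. Let $T$ be any symmetric matrix with
$$e^{-x/2}I\preceq T\preceq e^{x/2}I. \tag{15}$$
Take $X=a^{-1/2}A$, so that $G_X(Q)=G_A(e^{22x}Q)$ and $\bar M_X(Q)=\bar M_A(e^{22x}Q)$. Average (13) over the two choices
$$(Q,\tau)=(e^{-x/2}T,\ 0)\qquad\text{and}\qquad(Q,\tau)=(e^{-29x/2}T,\ 14x).$$

Set $q_+(m)=(m+m^2)/8$ and $q_-(m)=(7m-m^2)/8$. Both are increasing on $[0,1]$, and
$$\tfrac12(m-q(m))=q_+(m)+\tfrac18,\qquad \tfrac12(m+q(m))=q_-(m)-\tfrac18 .$$
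Write the differences of $G_A$ and of $G_B$ along the ray $e^uT$ as integrals of $\operatorname{tr}\bar M$. The left side of (6) is then at most
$$G_A(e^{15x/2}T)+G_B(e^{-x/2}T)-\log\det T+11nx+\int_{15x/2}^{43x/2}\operatorname{tr}q_+(\bar M_A(e^uT))\,du-\int_{-29x/2}^{-x/2}\operatorname{tr}q_-(\bar M_B(e^uT))\,du .$$
The constant $11nx=nL/2$ consists of $\frac{15}2nx$ from the determinants and $\frac72nx$ from the two terms $\frac18$.

Every SNR matrix of $A$ in this expression is $\succeq I$, and every SNR matrix of $B$ is $\preceq I$. So (10) and (11) replace each term by its Gaussian counterpart. Next write
$$g_A(e^{15x/2}T)=g_A(T)+\int_0^{15x/2}\operatorname{tr}\hat M_A(e^uT)\,du,\qquad g_B(e^{-x/2}T)=g_B(T)-\int_{-x/2}^0\operatorname{tr}\hat M_B(e^uT)\,du,$$
and apply (12) and (15) to all four integrals. The bound becomes
$$G_A+G_B+\frac{nL}2+\Psi(T)+\operatorname{tr}\kappa_+(M_A)-\operatorname{tr}\kappa_-(M_B), \tag{16}$$
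where $\Psi(T)=g_A(T)+g_B(T)-\log\det T$ and
$$\kappa_+=\int_{x/2}^{8x}\sigma_u\,du+\int_{8x}^{22x}q_+(\sigma_u)\,du,\qquad \kappa_-=\int_{-x}^{-x/2}\sigma_u\,du+\int_{-15x}^{-x}q_-(\sigma_u)\,du .$$

### 4) The choice of $T$

Let $D=M_A+M_B-I$. Besides its definition, $g_A$ has the form
$$g_A(T)=\log\det T+\log\det\big(I+(I-M_A)(T^{-1}-I)\big).$$
In both forms the matrices have positive eigenvalues, being products of two positive definite matrices. The inequality $\log y\le y-1$ therefore gives
$$\Psi(T)\le\operatorname{tr}(I+D)(T-I)-\log\det T,\qquad \Psi(T)\le\operatorname{tr}(I-D)(T^{-1}-I)+\log\det T .$$

Use $T=(I+c(D))^{-1}$ in the first bound and $T=I-c(D)$ in the second. Both choices satisfy (15), since $1-\beta=e^{-x/2}$. An eigenvalue $d$ of $D$, with $c=c(d)$, contributes to the average of the two bounds the amount
$$\frac12\log(1-c^2)-\frac{c(d-c)}{1-c^2}=-\chi(d).$$
So one of the two choices has $\Psi(T)\le-\operatorname{tr}\chi(D)$. With (16), this proves (6).

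### 5) Proof of (5)

Fix $m$, and put $\nu=m(1-m)$, $\rho=1-2m$ and $\Lambda(u)=\log(1-m+me^u)$. Then $\Lambda'=\sigma_u$ and $\Lambda''=f:=\sigma_u(1-\sigma_u)$. Also $q_+(\sigma_u)=\frac14\sigma_u-\frac18f$ and $q_-(\sigma_u)=\frac34\sigma_u+\frac18f$. With $\mathcal P=[-15x,-x]\cup[8x,22x]$, it follows that
$$\kappa_+-\kappa_-=\tfrac34\Lambda(8x)+\tfrac14\Lambda(22x)+\tfrac14\Lambda(-x)+\tfrac34\Lambda(-15x)-\big[\Lambda(\tfrac x2)+\Lambda(-\tfrac x2)\big]-\tfrac18\int_{\mathcal P}f .$$
The bracket is nonnegative by convexity, and we drop it.

Since $|f'|\le f$, we have $f\le e^L\nu\le\frac32\nu$ on $[-L,L]$. Since $f''=f(1-6f)$ and $f\le\frac14$, we have $-\frac34\nu\le f''\le\frac32\nu$ there. Taylor's theorem gives, on $[-L,L]$,
$$\Lambda(u)\le mu+\nu\Big(\frac{u^2}2+\frac{\rho u^3}6+\frac{u^4}{16}\Big),\qquad f(u)\ge\nu\Big(1+\rho u-\frac{3u^2}8\Big).$$

The points $8,22,-1,-15$ with weights $\frac34,\frac14,\frac14,\frac34$ have first four moments $0$, $338$, $514.5$ and $99605$. The integrals of $1,u,u^2$ over $\mathcal P$ are $28x$, $98x^2$ and $13510x^3/3$. Therefore
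$$\kappa_+-\kappa_-\le\nu x\big(-3.5+169x-\rho(12.25x-85.75x^2)+212x^2+6226x^3\big).$$
For $|\rho|\le1$ and $0<x<0.0185$, the last factor is at most
$$-3.5+181.25x+212x^2+6226x^3<-0.034<-\tfrac1{30}.$$
As $x/30=L/660$, this is (5). ∎

## Appendix C: Proof of Lemma 2

For a symmetric matrix $\Gamma$, let $\mathcal C_\theta\Gamma=e^{-\theta J}\Gamma e^{\theta J}$. Split $\Gamma=\Gamma'+\Gamma''$ into the symmetric matrices $\frac12(\Gamma\mp J\Gamma J)$, which respectively commute and anticommute with $J$. Then
$$\mathcal C_\theta\Gamma=\Gamma'+\Gamma''e^{2\theta J}. \tag{17}$$
So the eigenvalues of $\mathcal C_\theta$ lie in $\{1,e^{\pm2j\theta}\}$.

On $K$-tuples of symmetric matrices, define $(\mathcal U\Gamma)_i=O^T\Gamma_{i-1}O$. This map is orthogonal for the trace inner product, and $\mathcal U^K$ acts as $\mathcal C_\Phi$ on each entry. Write an eigenvalue of $\mathcal U$ as $-e^{2j\theta}$ with $|\theta|\le\pi/2$. Since $K$ is odd, $K\theta$ is congruent modulo $\pi$ to $\frac\pi2$ or to $\frac\pi2\pm\Phi$. Hence $|\theta|\ge\delta$.

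The normal operator $\mathcal A=\frac12(1+\mathcal U)$ therefore has all singular values at least $\sin\delta$. For $\Phi=0$, this is the spectral estimate behind the Tsirelson bound for chained Bell inequalities [14].

Put $\Gamma=\mu\mathcal A^{-1}S$. Then
$$\sum_i\operatorname{tr}\Gamma_iD_i=\sum_i\operatorname{tr}(\mathcal A\Gamma)_iS_i=\mu\sum_i\operatorname{tr}S_i^2,\qquad \sum_i\operatorname{tr}\Gamma_i^2\le\frac{\mu^2}{\sin^2\delta}\sum_i\operatorname{tr}S_i^2\le\mu\sum_i\operatorname{tr}S_i^2. \tag{18}$$

We also need a bound on $\Gamma_i$ in operator norm. This step requires $\|S_i\|\le1$, a hypothesis that must be added to the statement of Lemma 2. It holds in our only application, where $S_i=2M_i-I$ with $0\prec M_i\prec I$.

Because $K$ is odd,
$$\mathcal A^{-1}=2(1+\mathcal C_\Phi)^{-1}\sum_{l=0}^{K-1}(-\mathcal U)^l .$$
By (17), with $\alpha=\frac12(1+1/\cos\Phi)$,
$$2(1+\mathcal C_\Phi)^{-1}=\alpha\,\mathcal C_{-\Phi/2}+(1-\alpha)\,\mathcal C_{(\pi-\Phi)/2}.$$
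Conjugations preserve the operator norm, and $|\alpha|+|1-\alpha|=1/|\cos\Phi|=1/\sin K\delta$. Hence $\|\Gamma_i\|\le K\mu/\sin K\delta\le\beta$.

In an orthonormal eigenbasis of $D_i$, the diagonal entries of $\Gamma_i$ thus lie in $[-\beta,\beta]$. The variational formula for $h$ gives
$$\operatorname{tr}h(D_i)\ge\operatorname{tr}\Gamma_iD_i-\tfrac12\operatorname{tr}\Gamma_i^2 .$$
Summing over $i$ and using (18) proves the lemma for $\|S_i\|\le1$. ∎
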